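# Estimating Pairwise Covariate Effects under Arbitrary Confounding by Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pairwise covariates-adjusted block model, the covariate coefficients can be estimated at the parametric rate when the covariates are i.i.d. and independent of the communities. We remove both assumptions and also allow degree correction and mixed membership. For every bounded array of covariates and every level of sparsity, we show that the minimax error is governed, up to a logarithmic factor in the number of edges, by the modulus of continuity of the noiseless identification problem. When this modulus is linear, a polynomial-time estimator attains the rate $m^{-1/2}$ from $m$ edges. This holds even when $m$ is much smaller than the number of nodes, so that the communities cannot be recovered. For well-separated communities, a one-step estimator is asymptotically normal with the variance of an oracle that knows the labels. It requires the average degree to diverge, but at no particular rate.

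## 1 Introduction

A basic question about a network is how strongly an observed characteristic of two nodes, such as a shared ethnicity, affects their tendency to connect. Connections also depend on unobserved communities and on the popularity of each node. These are usually correlated with the observed characteristics, so their influence can be mistaken for a covariate effect.

Huang, Sun and Feng (2018) introduced the pairwise covariates-adjusted block model (PCABM) to separate the two. Their coefficient estimate is asymptotically normal whenever the number of edges diverges, provided that the covariates are i.i.d. and independent of the labels. Their simulations show that independence matters: a covariate correlated with the blocks receives a coefficient as large as 0.49 when its true coefficient is zero. They ask for a treatment that covers both adjusting and confounding covariates. They also propose a degree-corrected model, and ask whether it amounts to using log degrees as a covariate.

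This is an incidental parameter problem (Neyman and Scott, 1948). Every node carries unknown parameters, and a sparse network supplies few edges per node. One approach is to estimate these parameters. It is taken for latent space and factor models by Ma, Ma and Yuan (2020) and Chen, Fernández-Val and Weidner (2021), and for mixed membership by Fan, Ge and Hou (2025). Ma, Su and Zhang (2022) obtain inference after recovering the labels exactly. Such methods need growing degrees.

A second approach is to difference the parameters out using quadruples of nodes (Graham, 2017; Jochmans, 2017). This removes degree effects but not communities. For fully observed linear panels, Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) allow latent factors too weak to be estimated, using regressors with a high-rank component. We know of no earlier result that gives the parametric rate under arbitrary confounding by communities at bounded or vanishing degree.

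In this work, the covariates and all node parameters are fixed and may be related in any way. We prove three results.

1. **Every design.** For learning the coefficients, $m$ edges are, in the minimax sense and up to a logarithm, as informative as the whole mean matrix known to relative error $m^{-1/2}$. The mean matrix itself cannot be estimated consistently unless $m/n\to\infty$.
2. **Parametric rate.** Under a stability condition, the rate $m^{-1/2}$ is attained in polynomial time. The condition is necessary for this rate to hold at all levels of sparsity.
3. **Efficiency.** If the communities are well separated and the degree diverges, not knowing the labels has no asymptotic cost, even far below the threshold for exact recovery.

Section 2 describes the model, Sections 3–5 present these results, and Section 6 discusses their limits. The proofs are in the Supplementary Materials.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\circ$ for the entrywise product. The matrix $X^{\rm off}$ is $X$ with its diagonal set to zero, and $\Pi_F$ is the orthogonal projector onto $F$. A *cut matrix* has entries $S_{ij}=(1-s_is_j)/2$ with $s\in\{\pm1\}^n$. Since $S\circ X=\{X-\mathrm{diag}(s)X\,\mathrm{diag}(s)\}/2$, multiplying entrywise by $S$ at most doubles the rank and does not increase the operator norm. Positive constants $c,C$ may change from line to line. They depend only on $K,p,\xi,\zeta$ below, and on $\kappa$ where it appears.

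## 2 A Degree-Corrected Model with Arbitrary Covariates

For $i<j$, we observe independent variables
$$
A_{ij}\sim\mathrm{Poisson}(\lambda_{ij}),\qquad \lambda_{ij}=\rho_nP_{ij}\exp(z_{ij}^\top\gamma^0). \tag{1}
$$
The covariates $z_{ij}=z_{ji}\in\mathbb R^p$ are observed, and $z_{ii}=0$. Let $\mathcal P$ be the set of matrices $UBU^\top$ such that $B$ is a symmetric $K\times K$ matrix with entries in $[\xi^{-1},1]$ and every row of $U$ lies in the convex set
$$
\mathcal U=\Big\{u\in[0,1]^K:\ \xi^{-1}\le\textstyle\sum_ku_k\le1\Big\}.
$$
Members of $\mathcal P$ have rank at most $K$ and entries in $[\xi^{-3},1]$. The following condition is in force throughout.

**Condition 1.** $P\in\mathcal P$, $\|z_{ij}\|\le\zeta$, $\gamma^0$ lies in the unit ball $\Gamma$, and $2n^{-2}\le\rho_n\le1$.

Put $m=n^2\rho_n$, $\varphi_n=n\rho_n$ and $\sigma=m^{-1/2}$. Thus $m$ and $\varphi_n$ are the orders of the number of edges and of the degree, and $\sigma\ge1/n$. The scale $\rho_n$ and the constants are treated as known.

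**Remark 1.** Rows $u_i=\theta_i\mathbf e_{c_i}$ give $P_{ij}=\theta_i\theta_jB_{c_ic_j}$. This is the degree-corrected model proposed by Huang, Sun and Feng, and $\theta_i\equiv1$ gives PCABM. Random covariates generated from the labels are covered by conditioning. The number $K$ is only an upper bound, and no separation between communities is assumed before Section 5.

## 3 Minimax Estimation of the Coefficients

### 3.1 The Rate for Every Design

Write $e^{\delta Z}$ for the matrix with entries $\exp(z_{ij}^\top\delta)$. For $\delta\in2\Gamma$, define
$$
d(P,P';\delta)=\frac1n\big\|(P\circ e^{\delta Z}-P')^{\rm off}\big\|_F,\qquad
\varepsilon(\delta)=\min_{P,P'\in\mathcal P}d(P,P';\delta),
$$
and let $\omega(t)=\max\{\|\delta\|:\delta\in 2\Gamma,\ \varepsilon(\delta)\le t\}$. The number $\varepsilon(\delta)$ measures the part of a shift $\delta$ in the coefficients that no change of latent structure can imitate. Both functions are determined by the covariates.

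**Theorem 1.** *For every array of covariates satisfying Condition 1, the following hold.*

*(a) There is a confidence set $\mathcal C\subset\Gamma$ such that, for every $(\gamma^0,P)$, with probability at least $1-1/m$,*
$$
\gamma^0\in\mathcal C\qquad\text{and}\qquad \varepsilon(\gamma^0-\gamma)\le C\sqrt{\log m/m}\quad\text{for all }\gamma\in\mathcal C.
$$
*In particular, every point of $\mathcal C$ is within $\omega(C\sqrt{\log m/m})$ of $\gamma^0$.*

*(b) If $\varepsilon(\delta)\le c/\sqrt m$, there are $P,P'\in\mathcal P$ for which the laws of $A$ under $(\delta/2,P)$ and $(-\delta/2,P')$ have total variation distance at most $1/2$. Hence, at some parameter value, any estimator errs by at least $\omega(c/\sqrt m)/2$ with probability at least $1/4$.*

**Remark 2.** Both parts are stated through $\varepsilon(\delta)$, so they also give matching bounds for each coordinate, even if other coordinates are not identified. A modulus of continuity is known to govern linear functionals over convex models (Donoho and Liu, 1991). Here the nuisance set is not convex, and its dimension can exceed the number of observations by an arbitrary factor.

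### 3.2 Three Tools

Give each edge an independent uniform orientation and an independent uniform index in $\{1,\dots,N\}$. This produces $N$ independent directed copies $A^{(k)}$; orientation is used similarly by Amini et al. (2013). Each adjusted copy $\hat A_\gamma=2N(n\rho_n)^{-1}A^{(k)}\circ e^{-\gamma Z}$ has independent entries, with
$$
\mathbb E\hat A_\gamma=n^{-1}\big(P\circ e^{(\gamma^0-\gamma)Z}\big)^{\rm off},\qquad \mathrm{Var}(\hat A_{\gamma,ij})\le CN\sigma^2. \tag{2}
$$
At $\gamma=\gamma^0$, this mean has low rank apart from its diagonal. The first tool tests for low rank with an error that does not depend on $n$.

Put $q=2K^2$. Let $G\succeq0$ satisfy $\|G\|_F\le1$. For symmetric $M$, order the eigenvalues of $G^{1/2}MG^{1/2}$ so that $|\mu_1|\ge|\mu_2|\ge\cdots$, padding with zeros, and set
$$
\tau_G(M)=\Big|\sum_{i>q}\mu_i\Big|+\Big(\sum_{i>q}\mu_i^2\Big)^{1/2}.
$$
For a data matrix $Y$, write $\det(I+xGY)=\sum_j\hat e_jx^j$ and define
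$$
\hat\tau_G(Y)=\inf\Big\{x>0:\ \frac{|\hat e_{q+1}|}{x}+\frac{|\hat e_{q+2}|}{x^2}\le\sum_{j=0}^q|\hat e_j|\,x^{q-j}\Big\}.
$$

**Lemma 1.** *Let $Y$ have independent entries of variance at most $v^2$ and a symmetric mean $M$, and let $t>0$. If $\tau_G(M)\le t$, then $\Pr(\hat\tau_G(Y)>Ct)\le Cv^2/t^2$. If $\tau_G(M)\ge t$, then $\Pr(\hat\tau_G(Y)<ct)\le Cv^2/t^2$.*

The coefficients $\hat e_j$ are weighted sums of minors of $Y$, so they extend differencing over quadruples to higher rank. Orthogonality of random minors, on which the proof relies, is also central to Bordenave, Chafaï and García-Zelada (2022).

The second tool shows that a perturbation either is nearly of low rank or is visible to Lemma 1. Its proof starts from the spectral form of the regularity decomposition (Frieze and Kannan, 1999; Szegedy, 2011).

**Lemma 2.** *For $\eta\in(0,1)$ there are $L,c_1>0$, depending only on $\eta,K,\xi$, such that every symmetric $\Delta$ with zero diagonal and $\|\Delta\|_F\le1$ has one of two types.*

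- *Type I: $\|\Delta-\Delta'\|_F\le\eta$ for a symmetric $\Delta'$ of rank at most $L$.*
- *Type II: there are a cut matrix $S$ and matrices $G_\pm\succeq0$ with $\|G_\pm\|_F\le1$ such that*
$$
\max_\pm\tau_{G_\pm}\big(S\circ(Q+tP\circ\Delta+X)\big)\ge c_1t
$$
*for all $t>0$, $P\in\mathcal P$, and symmetric $Q,X$ with $\mathrm{rank}\,Q\le K^2$ and $\|X\|_F\le c_1t$.*

*The type and the associated matrices can be computed in polynomial time. Moreover, for any cut matrix $S$, any $G$ as above, and symmetric $Q,X$ with $\mathrm{rank}\,Q\le K^2$,*
$$
\tau_G(S\circ(Q+X))\le2\|X\|_F. \tag{3}
$$

The third tool handles Type I. A low-rank matrix with unknown factors can escape any small family of test directions. If the factors range over a convex set, however, the family can be chosen so that escaping it forces another such matrix to be small in Frobenius norm.

**Lemma 3.** *Let $\mathcal A$ be a compact convex subset of the Frobenius unit ball of $\mathbb R^{n\times D}$, and let $\beta\in(0,1)$. There is a family $\mathcal F$ of at most $(5/\beta)^{2D^2}$ subspaces of dimension at most $2D$ with the following property. For each $a\in\mathcal A$ there is $\bar a\in\mathcal A$ such that, for all symmetric $J$ with $\|J\|\le1$,*
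$$
\|\bar aJ\bar a^\top\|_F^2\le\max_{F\in\mathcal F}\|\Pi_FaJa^\top\Pi_F\|_F^2+(D+2)\beta .
$$

## 4 Estimation at the Parametric Rate

When the coefficients are stably identified, the logarithm can be removed and the estimate can be computed in polynomial time. Fix $\kappa>0$.

**Condition 2.** $\kappa\|\delta\|\le d(\bar P,P';\delta)+\sigma$ for all $\delta\in2\Gamma$ and all $\bar P,P'\in\mathcal P$.

**Condition 3.** The same inequality is required only for those $\bar P$ with $\|\bar P-P\|_F\le\kappa n$, where $P$ is the true matrix.

**Remark 3.** Suppose the parametric rate is attainable uniformly, with probability above $3/4$, at every sparsity level $m'\in[2,m]$. Theorem 1(b), applied with $m'=\min\{m,c^2/\varepsilon(\delta)^2\}$, then gives Condition 2 for some $\kappa$. (If this $m'$ is below 2, the inequality is immediate.)

**Remark 4.** Condition 2 holds with high probability for bounded i.i.d. covariates with nonsingular covariance, even after an arbitrary function of the two labels is added to them. It also holds for the indicator of a shared category, if at least $2K+1$ categories have size of order $n$. The indicator of a shared binary attribute can fail it, because the attribute might be the community itself. That indicator satisfies Condition 3 if $B$ is well conditioned and each community has order $n$ members with each value of the attribute. Section A.5 verifies these claims.

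Let $\Gamma_m=\Gamma\cap\sigma\mathbb Z^p$. For $\delta\ne0$, put
$$
\Delta_\delta=(e^{\delta Z}-\mathbf 1\mathbf 1^\top)/(C_0n\|\delta\|),
$$
where $C_0$ is chosen so that all entries have absolute value at most $1/n$. The *median estimate* of a compression $\Pi_F(\mathbb EY)\Pi_F$ is the coordinatewise median of $\Pi_FY\Pi_F$ over the copies, in a fixed orthonormal basis of $F$.

> **Algorithm 1** ($\eta$ is a small constant depending on $\kappa$).
>
> 1. Form $2p+2$ directed copies. From the last, compute the pilot matrix (A.2) at every point of an $\eta$-net of $\Gamma$.
> 2. Choose a $\min(\eta,c_1)$-net $\mathcal D\subset\{\Delta_\delta\}$ in Frobenius norm, and apply Lemma 2 to its members.
> 3. Partition the nodes into boundedly many cells by rounding the rows of low-rank approximations of the pilots and of the Type I members (Section A.3). Let $\Pi$ average over the cells.
> 4. For $\gamma\in\Gamma_m$, use the other copies to compute the largest $\mathcal T(\gamma)$ of the following quantities:
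>    - the Frobenius distance from the median estimate of $\Pi(\mathbb E\hat A_\gamma)\Pi$ to $\{\Pi P'\Pi/n:P'\in\mathcal P\}$, to accuracy $\sigma$;
>    - the medians of $\hat\tau_{G_\pm}(S\circ\hat A_\gamma)$ for the Type II members.
> 5. Output a minimizer $\tilde\gamma$ of $\mathcal T$.

**Theorem 2.** *Assume either Condition 2, or Condition 3 together with $\varphi_n\ge C$. Algorithm 1 runs in polynomial time, and for all $T>0$,*
$$
\Pr\big(\|\tilde\gamma-\gamma^0\|>T/\sqrt m\big)\le C/T .
$$

Under Condition 2, the rate in Theorem 1 of Huang, Sun and Feng therefore survives arbitrary confounding and degree correction over their whole range of sparsity.

## 5 Efficient Estimation without Exact Recovery

Now let $P_{ij}=\theta_i\theta_jB_{c_ic_j}$. Let $z^*_{ij}$ be the residual of the least squares fit of $z_{ij}$ by $a_i+a_j+b_{c_ic_j}$, with $b$ symmetric and weights $\lambda_{ij}$. An oracle that knows the labels, but not $\theta$ or $B$, has efficient information
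$$
\mathcal I=\sum_{i<j}\lambda_{ij}z^*_{ij}z_{ij}^{*\top}.
$$

**Condition 4.** $P_{ij}=\theta_i\theta_jB_{c_ic_j}$ with $\theta_i\in[\xi^{-1},1]$. Every community has at least $\kappa n$ members, the singular values of $B$ are at least $\kappa$, and $\mathcal I\succeq\kappa mI_p$.

Misclassifying a fraction $f$ of the nodes can bias a plug-in estimate by order $f$. When the degree grows slowly, this is far larger than $m^{-1/2}$. We instead arrange that the law of each estimated label depends essentially only on the true label. The mean of the estimated membership matrix then has the correct column space, and the errors are absorbed into $B$. This is the principle behind instrumental corrections for misclassification (Hu, 2008). We combine it with cross-fitting (Chernozhukov et al., 2018).

> **Algorithm 2.** Form four directed copies, and put $\rho'=\rho_n/8$ and $\ell=\lceil\sqrt{\varphi_n}\rceil$.
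>
> 1. From copy 1, compute $\tilde\gamma$ by Algorithm 1, together with the pilot estimates $\tilde P$, $\tilde c$ and $\tilde\nu_1,\dots,\tilde\nu_K$ of Section A.4. Here $\tilde\nu_a$ estimates the law of the pilot label of a neighbor of community $a$. Let $V$ be the membership matrix of $\tilde c$. Let $\hat z$ be the residual computed with labels $\tilde c$ and weights $\tilde P\circ e^{\tilde\gamma Z}$.
> 2. In copy 2, keep each arc with probability $\exp(-z_{ij}^\top\tilde\gamma-\zeta)$. Retain the nodes having at least $\ell$ outgoing arcs. For each retained $i$, choose exactly $\ell$ of its arcs at random. Let $\hat c_i$ index the $\tilde\nu_a$ nearest to the empirical law of the pilot labels of their endpoints.
> 3. From copy 3, compute $d_i=(n\rho')^{-1}\sum_{j}A^{(3)}_{ij}e^{-z_{ij}^\top\tilde\gamma}$. Restrict all matrices to the retained nodes, let $\hat U$ have rows $d_i\mathbf e_{\hat c_i}$, and put
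> $$\hat B=(V^\top\hat U)^{-1}\,V^\top(A^{(3)}\circ e^{-\tilde\gamma Z}/\rho')V\,(\hat U^\top V)^{-1},\qquad \hat P=\hat U\hat B\hat U^\top .$$
> 4. With sums over retained $i\ne j$, set $\hat H=n^{-2}\sum\tilde P_{ij}e^{z_{ij}^\top\tilde\gamma}\hat z_{ij}\hat z_{ij}^\top$ and compute
> $$\tilde\gamma+\hat H^{-1}n^{-2}\sum\hat z_{ij}\big(A^{(4)}_{ij}/\rho'-\hat P_{ij}e^{z_{ij}^\top\tilde\gamma}\big).$$
> 5. Rotate the roles of the copies and output the average $\hat\gamma$ of the four results.

**Theorem 3.** *Under Conditions 3 and 4, if $\varphi_n\to\infty$, then*
$$
\hat\gamma-\gamma^0=\mathcal I^{-1}\sum_{i<j}z^*_{ij}(A_{ij}-\lambda_{ij})+o_p(m^{-1/2}),\qquad
\mathcal I^{1/2}(\hat\gamma-\gamma^0)\xrightarrow{d}\mathcal N(0,I_p).
$$
*The limit remains valid with $\mathcal I$ replaced by $m\hat H/2$.*

**Remark 5 (degrees as covariates).** Theorem 3 shows that covariate-adjusted degrees can replace $\theta$ with no loss of efficiency. Raw degrees cannot. Take $K=1$ and two observed groups of sizes $n/10$ and $9n/10$, with $\theta_i=1$ and $\theta_i=1/2$ respectively. Let the same-group indicator multiply the rate by $16/5$. Every expected degree is then $(0.77+o(1))\varphi_n$. If $\varphi_n/\log n\to\infty$, the covariate $\log(d_id_j)$ formed from raw degrees is constant up to a uniform $o_p(1)$. With a bounded coefficient on it, the fitted same-group multiplier converges to the ratio of within-group to between-group density. That ratio is $68/41$, not $16/5$.

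## 6 Discussion

Confounding by communities limits the estimation of covariate effects essentially only through identification. Whether the communities can be recovered does not affect the minimax rate, beyond a possible logarithm.

Several questions remain. We do not know whether the logarithm in Theorem 1 is needed for some design, and we do not claim that its general confidence set can be computed efficiently. The constants and the running-time exponent in Theorem 2 are large, so a practical version of Algorithm 1 needs further work. The proofs also use Poisson edges, fixed $K$ and $p$, and a bounded ratio of degree parameters.

# Supplementary Materials

## A Proofs

We repeatedly use the following fact. If each of an odd number $N$ of independent statistics falls outside an interval with probability at most $x$, then their median does so with probability at most $(4x)^{N/2}$. Throughout, $\gamma_*$ denotes a point of $\Gamma_m$ with $\|\gamma_*-\gamma^0\|\le\sqrt p\,\sigma$.

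### A.1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** Let $e_j(\mu)$ be the elementary symmetric polynomials, and put $w=\prod_{i\le q}(1+|\mu_i|)$.

*Step 1: deterministic bounds.* We claim that if $\tau_G(M)\le1$, then:

- (i) $|e_j(\mu_{I^c})|\le Cw$ whenever $j\le q+2$ and $|I|\le q+2$;
- (ii) $\max_{j\le q}|e_j(\mu)|\ge cw$;
- (iii) if $\tau_G(M)=1$, then $|e_{q+1}(\mu)|+|e_{q+2}(\mu)|\ge cw$.

Write $f(x)=\prod_i(1+\mu_ix)=h(x)g(x)$, where $h$ contains the first $q$ factors. For real $\nu_i$ and complex $x$, the inequality $|1+y|\le\exp(\mathrm{Re}\,y+|y|^2/2)$ gives
$$
\Big|\prod_i(1+\nu_ix)\Big|\le\exp\Big(|x|\,\Big|\sum_i\nu_i\Big|+\frac{|x|^2}2\sum_i\nu_i^2\Big). \tag{A.1}
$$
Deleting the indices in $I$ changes the tail sum by at most $|I|$. Hence (A.1) and Cauchy's estimate give (i).

By Jensen's formula, $\max_{|x|=1}|h(x)|\ge\prod_{i\le q}\max(1,|\mu_i|)\ge2^{-q}w$. Since $g(0)=1$ and $g$ has bounded coefficients, the first $q+1$ Taylor coefficients of $1/g$ are bounded. The identity $h=f/g$ now gives (ii).

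Suppose (iii) fails for every $c$. By (A.1) and Montel's theorem, there is a sequence of counterexamples along which $h/w\to h_\infty\ne0$ and $g\to g_\infty$ locally uniformly, and the coefficients of order $q+1$ and $q+2$ of $f_\infty=h_\infty g_\infty$ vanish. By (ii), there is a largest $j\le q$ with $f_\infty^{(j)}(0)\ne0$.

By Rolle's theorem, $f^{(j)}(x)/f^{(j)}(0)=\prod_i(1+\nu_ix)$ with real $\nu_i$. Its linear and quadratic coefficients tend to zero, so $\sum\nu_i\to0$ and $\sum\nu_i^2\to0$. By (A.1) and Liouville's theorem, $f_\infty^{(j)}$ is constant. Thus $f_\infty$ is a nonzero polynomial of degree at most $q$.

If $|\mu_{q+1}|$ stays away from zero along a subsequence, then $f$ has $q+1$ zeros in a fixed disc, which contradicts Hurwitz's theorem. Otherwise $\mu_{q+1}\to0$, and $g_\infty(x)=\exp(ax-bx^2/2)$ with $|a|+\sqrt b=1$. This is impossible because $g_\infty=f_\infty/h_\infty$ is rational. This proves (iii).

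*Step 2: noise.* Write $Y=M+\Xi$. Let the orthogonal matrix $O$ diagonalize $G^{1/2}MG^{1/2}$, and put $R=O^\top G^{1/2}$. Expanding principal minors gives
$$
\hat e_j-e_j(\mu)=\sum_{l=1}^j\ \sum_{|I|=l}e_{j-l}(\mu_{I^c})\det(R\Xi R^\top)_{II}.
$$
Let $R_l$ be the matrix of $l\times l$ minors of $R$, and let $E$ be diagonal with entries $e_{j-l}(\mu_{I^c})$. By Cauchy–Binet, the $l$th term equals $\sum_{I,I'}(R_l^\top ER_l)_{II'}\det\Xi_{II'}$.

Distinct multilinear monomials in the entries of $\Xi$ are orthogonal. The minors of $\Xi$ are therefore orthogonal, with second moments at most $l!\,v^{2l}$. Also
$$
\|R_l^\top ER_l\|_F^2\le\|E\|^2\|R_lR_l^\top\|_F^2\le\|E\|^2/l!,
$$
because $\|R_lR_l^\top\|_F^2$ is the $l$th elementary symmetric polynomial of the eigenvalues of $G^2$, and these sum to at most 1. So if $\tau_G(M)\le1$ and $v\le1$, part (i) gives $\mathbb E|\hat e_j-e_j(\mu)|^2\le Cv^2w^2$ for $j\le q+2$.

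*Step 3: conclusion.* Both $\tau_G$ and $\hat\tau_G$ are homogeneous of degree one. Rescale so that $t=1$ for the first assertion, and so that $\tau_G(M)=1$ for the second. We may assume that the rescaled $v$ is at most 1. By Chebyshev's inequality, outside an event of probability $Cv^2$ the $\hat e_j$ satisfy (i) with $I=\emptyset$, (ii), and (iii) when it applies, with different constants.

For $x\ge1$, the left side of the inequality defining $\hat\tau_G$ is then at most $Cw/x$, and the right side is at least $cw$. Hence $\hat\tau_G\le C$. In the second case, for $x\le1$, the left side is at least $cw/x$ and the right side is at most $Cw$. Hence $\hat\tau_G\ge c$. ∎

**Proof of Lemma 2.** The matrix $G^{1/2}(S\circ Q)G^{1/2}$ has rank at most $q$. By Hölder's inequality, $G^{1/2}(S\circ X)G^{1/2}$ has nuclear norm at most $\|G\|_F\|X\|_F$. Thus $\sum_{i>q}|\mu_i|\le\|X\|_F$, which gives (3).

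Put $a=\xi^{-3}\eta^4/2$, $\beta=a/(28q)$, $c_1=a/8$ and $L_k=\lceil K/\beta^2\rceil^k$. Order the eigenvalues of $\Delta$ by absolute value. For some $k<\lceil\beta^{-2}\rceil$, those with ranks in $(L_k,L_{k+1}]$ have sum of squares at most $\beta^2$. Split $\Delta=\Delta_1+\Delta_2+\Delta_3$ into the parts before, within and after this range. Then
$$
\mathrm{rank}\,\Delta_1\le L_k,\qquad\|\Delta_2\|_F\le\beta,\qquad\|\Delta_3\|\le\beta/\sqrt{KL_k}.
$$
If $\|\Delta_3\|_F\le\eta$, then $\Delta$ has Type I with $\Delta'=\Delta_1+\Delta_2$.

Otherwise $\|\Delta_3^{\rm off}\|_F\ge\langle\Delta_3,\Delta\rangle\ge\eta^2$, since $\Delta$ has zero diagonal. A greedy cut captures at least half of the squared off-diagonal entries, so $W=S\circ\Delta_3$ has $\|W\|_F^2\ge\eta^4/2$. The matrix $P\circ\Delta_1$ has rank at most $KL_k$ and Frobenius norm at most 1. Therefore
$$
\langle W,P\circ\Delta\rangle\ge\xi^{-3}\|W\|_F^2-\beta-\|W\|\sqrt{KL_k}\ge a-2\beta .
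$$
Let $G_\pm$ be the positive and negative spectral parts of $W$, so that $\|G_\pm\|\le\beta$. Since $W=S\circ W$, one of them, $G$, satisfies $|\langle G,S\circ P\circ\Delta\rangle|\ge a/2-\beta$.

Put $M_0=G^{1/2}(S\circ Q)G^{1/2}$ and $M_1=G^{1/2}\{S\circ(tP\circ\Delta+X)\}G^{1/2}$. Then
$$
|\mathrm{tr}\,M_1|\ge t(a/2-\beta-c_1),\qquad \|M_1\|\le2\beta t.
$$
By Weyl's inequality, some $q$ eigenvalues of $M_0+M_1$ have sum within $q\|M_1\|$ of $\mathrm{tr}\,M_0$, and all the others have absolute value at most $\|M_1\|$. Replacing these $q$ eigenvalues by the $q$ largest in absolute value changes their sum by at most $2q\|M_1\|$. The remaining eigenvalues thus have a sum of absolute value at least $|\mathrm{tr}\,M_1|-3q\|M_1\|\ge c_1t$. ∎

**Proof of Lemma 3.** Take a Frobenius $\beta/2$-net $\mathcal N$ of the positive semidefinite $D\times D$ matrices of trace one, with $|\mathcal N|\le(5/\beta)^{D^2}$. For $\Sigma\in\mathcal N$, let $a_\Sigma$ minimize $\mathrm{tr}(b\Sigma b^\top)$ over $b\in\mathcal A$. Let $F_\Sigma$ be its column space, with projector $\Pi_\Sigma$. Define $\mathcal F=\{F_\Sigma+F_{\Sigma'}:\Sigma,\Sigma'\in\mathcal N\}$.

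Fix $a\in\mathcal A$. Convexity and optimality give
$$
\mathrm{tr}(a_\Sigma\Sigma a_\Sigma^\top)\le\mathrm{tr}(a\Sigma a_\Sigma^\top)=\mathrm{tr}(\Pi_\Sigma a\Sigma a_\Sigma^\top).
$$
By Cauchy–Schwarz, $E_\Sigma=a^\top\Pi_\Sigma a-a_\Sigma^\top a_\Sigma$ satisfies $\langle\Sigma,E_\Sigma\rangle\ge0$. Since $\|E_\Sigma\|_F\le2$, every trace-one $\Sigma'\succeq0$ has $\max_{\Sigma\in\mathcal N}\langle\Sigma',E_\Sigma\rangle\ge-\beta$. The minimax theorem yields a probability vector $\pi$ on $\mathcal N$ with $\sum\pi_\Sigma E_\Sigma\succeq-\beta I$.

Set $\bar a=\sum\pi_\Sigma a_\Sigma\in\mathcal A$ and $M=\sum\pi_\Sigma a^\top\Pi_\Sigma a$. Then
$$
\bar a^\top\bar a\preceq\sum\pi_\Sigma a_\Sigma^\top a_\Sigma\preceq M+\beta I.
$$
The function $\mathrm{tr}(XJX'J)$ is increasing in each of $X,X'\succeq0$, and $\mathrm{tr}\,M\le1$. Hence
$$
\|\bar aJ\bar a^\top\|_F^2\le\mathrm{tr}(MJMJ)+(D+2)\beta
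=\sum_{\Sigma,\Sigma'}\pi_\Sigma\pi_{\Sigma'}\|\Pi_\Sigma aJa^\top\Pi_{\Sigma'}\|_F^2+(D+2)\beta .
$$
Each squared norm in the sum is at most the maximum in the statement. ∎

### A.2 Proof of Theorem 1

For (b), let $P,P'$ attain $\varepsilon(\delta)$. The Kullback–Leibler divergence between the two laws is at most
$$
\sum_{i<j}(\lambda_{ij}-\lambda'_{ij})^2/\lambda'_{ij}\le Cm\,\varepsilon(\delta)^2.
$$
Pinsker's inequality and the two-point argument give the claim. We turn to (a).

*Step 1: the tests.* Put $\sigma_*=\sqrt{\log m/m}$ and $\eta=\xi^{-3}/4$. Use an odd number $N\asymp\log m$ of copies. The constants $T_0\ll T$ are chosen below.

Consider each pair $\gamma,\gamma'\in\Gamma_m$ for which $\delta=\gamma'-\gamma$ has $\varepsilon:=\varepsilon(\delta)\ge T\sigma_*$. Choose minimizers $P_1,P_2\in\mathcal P$, and write
$$
n^{-1}(P_2\circ e^{\delta Z}-P_1)^{\rm off}=\varepsilon\Delta,\qquad\|\Delta\|_F=1.
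$$
Put $Y=P_2\circ\hat A_\gamma$, and apply Lemma 2 to $\Delta$.

If $\Delta$ has Type II, say that $\gamma$ *passes against* $\gamma'$ when the medians of $\hat\tau_{G_+}(S\circ Y)$ and $\hat\tau_{G_-}(S\circ Y)$ are both at most $T_0\sigma_*$.

If $\Delta$ has Type I, put $Q_1=P_1/n+\varepsilon\Delta'$ and $Q_2=P_2/n$. Each is a sum of boundedly many terms $\pm vv^\top$ with $\|v\|\le C$. For any $UBU^\top$ and $U'B'U'^\top$ in $\mathcal P$, we can therefore write
$$
Q_1\circ(UBU^\top)-Q_2\circ(U'B'U'^\top)=aJa^\top .
$$
Here $a$ consists of the blocks $\mathrm{diag}(v)U$ for the terms of $Q_1$ and $\mathrm{diag}(v)U'$ for those of $Q_2$. The matrix $J$ is block diagonal, with blocks $\pm B$ and $\pm B'$. Since $a$ is linear in $(U,U')$, it ranges over a known compact convex set of bounded Frobenius radius. After rescaling by constants, Lemma 3 with $\beta=1/m$ supplies a family $\mathcal F$ of at most $m^C$ subspaces. Say that $\gamma$ passes against $\gamma'$ if there is $P'\in\mathcal P$ such that, for all $F\in\mathcal F$, the median estimate of $\Pi_F(\mathbb EY)\Pi_F$ is within $T_0\sigma_*$ of $\Pi_F(Q_2\circ P')\Pi_F$ in Frobenius norm.

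Accept $\gamma$ if it passes against every such $\gamma'$. Let $\mathcal C$ consist of the points of $\Gamma$ within $\sqrt p\,\sigma$ of an accepted point.

There are at most $m^C$ scalar medians in total, and the entries of each copy of $Y$ have variance at most $C\sigma_*^2$. Choose $N/\log m$ large, then $T_0$, then $T$. By Chebyshev's inequality and Lemma 1, each bound used below fails for one copy with probability at most $1/16$. So all the bounds hold for the medians with probability at least $1-1/m$. In particular, on this event every median estimate of a compression has error at most $T_0\sigma_*/2$.

*Step 2: coverage.* For $\gamma=\gamma_*$, equation (2) gives $\mathbb EY=(P_2\circ P)^{\rm off}/n+X$ with $\|X\|_F\le C\sigma$. The Type II tests pass by (3) and Lemma 1. The missing diagonal has operator norm at most $1/n\le\sigma$, so it contributes at most $C\sigma$ to each compression. The Type I tests therefore pass with $P'=P$. Hence $\gamma^0\in\mathcal C$.

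*Step 3: exclusion.* Let $\gamma\in\Gamma_m$ have $\varepsilon=\varepsilon(\gamma_*-\gamma)\ge T\sigma_*$, and take $\gamma'=\gamma_*$. Now
$$
\mathbb EY=(P_1\circ P)^{\rm off}/n+\varepsilon P\circ\Delta+X,\qquad\|X\|_F\le C\sigma .
$$
In Type II, Lemmas 2 and 1 show that one of the medians is at least $cc_1\varepsilon>T_0\sigma_*$. So $\gamma$ fails.

In Type I, suppose $\gamma$ passes with some $P'$. Then, for all $F\in\mathcal F$,
$$
\|\Pi_F(Q_1\circ P-Q_2\circ P')\Pi_F\|_F\le\eta\varepsilon+CT_0\sigma_* .
$$
Lemma 3 gives $\bar P,\bar P'\in\mathcal P$ with
$$
\|Q_1\circ\bar P-Q_2\circ\bar P'\|_F\le\eta\varepsilon+CT_0\sigma_* .
$$
The coefficient of $\eta\varepsilon$ is unchanged because the leading constant in Lemma 3 is one. Off the diagonal, $Q_1=P_2\circ e^{\delta Z}/n-\varepsilon(\Delta-\Delta')$. Since the entries of $P_2$ are at least $\xi^{-3}$,
$$
\xi^{-3}\varepsilon\le\xi^{-3}d(\bar P,\bar P';\delta)\le2\eta\varepsilon+CT_0\sigma_* .
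$$
This forces $\varepsilon\le CT_0\sigma_*$, a contradiction for large $T$.

Every accepted $\gamma$ thus has $\varepsilon(\gamma_*-\gamma)<T\sigma_*$. The function $\varepsilon$ is $C$-Lipschitz, so (a) follows. ∎

### A.3 Proof of Theorem 2

*Step 1: the pilot.* We use the Grothendieck argument of Guédon and Vershynin (2016). Let $\mathcal X$ be the set of matrices with entries $\langle x_i,y_j\rangle/n$, for vectors of norm at most $\sqrt K$. It contains $P/n$. By semidefinite programming, compute
$$
\hat X_\gamma=\arg\min_{X\in\mathcal X}\|\hat A_\gamma-X\|_F . \tag{A.2}
$$
Then $\|\hat X_\gamma-P/n\|_F^2\le2\langle\hat A_\gamma-P/n,\hat X_\gamma-P/n\rangle$.

Suppose $\varphi_n\ge1$. Bernstein's inequality and a union bound show that, with probability at least $1-e^{-n}$,
$$
\max_{s,s'\in\{\pm1\}^n}s^\top(\hat A_\gamma-\mathbb E\hat A_\gamma)s'\le Cn\varphi_n^{-1/2}.
$$
Grothendieck's inequality says that replacing the signs by vectors in a unit ball increases this maximum by at most an absolute factor. Also $\|\mathbb E\hat A_\gamma-P/n\|_F\le C\|\gamma-\gamma^0\|+n^{-1/2}$. Hence
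$$
\|\hat X_\gamma-P/n\|_F\le C\big(\varphi_n^{-1/4}+\|\gamma-\gamma^0\|\big). \tag{A.3}
$$

*Step 2: the partition.* Suppose a symmetric $X$ with entries bounded by $1/n$ is within $\eta'$, in Frobenius norm, of a known matrix of rank $r$. Project the rows of the known matrix onto the ball of radius $n^{-1/2}$. Round them to an $\eta n^{-1/2}$-net of that ball within their span, and group equal rows. This gives at most $(3/\eta)^r$ cells. For this partition and every refinement of it, $\|X-\Pi X\|_F\le\eta'+\eta$, and so $\|X-\Pi X\Pi\|_F\le2(\eta'+\eta)$.

Apply this construction to each Type I matrix $\Delta'$ and to the best rank-$K$ approximation of each pilot. Take the common refinement. The net $\mathcal D$ has bounded size because $\Delta_\delta$ is Lipschitz in $(\delta/\|\delta\|,\|\delta\|)$. The number of cells is therefore bounded, and $\|\Delta-\Pi\Delta\Pi\|_F\le4\eta$ for every Type I member.

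Put $\bar P=\Pi P\Pi$. It belongs to $\mathcal P$ because $\mathcal U$ is convex. If $\eta$ is small and $\varphi_n$ is large, (A.3) gives $\|\bar P-P\|_F\le\kappa n$ except with probability $e^{-n}$. Under either hypothesis of the theorem, we may thus condition on the pilot and assume that the inequality of Condition 2 holds for this $\bar P$.

*Step 3: bounds on $\mathcal T$.* We may assume that $T$ exceeds a large constant. Let $\gamma\in\Gamma_m$ and $\delta=\gamma^0-\gamma$, and suppose $\|\delta\|\ge T\sigma$. With $t=C_0\|\delta\|$,
$$
\mathbb E\hat A_\gamma=P^{\rm off}/n+tP\circ\Delta_\delta .
$$
Let $\Delta\in\mathcal D$ be nearest to $\Delta_\delta$. If it has Type II, Lemma 2 gives $\max_\pm\tau_{G_\pm}(S\circ\mathbb E\hat A_\gamma)\ge c_1t$.

If it has Type I, then $\|\Delta_\delta-\Pi\Delta\Pi\|_F\le5\eta$ and $\Pi\{P\circ(\Pi\Delta\Pi)\}\Pi=\bar P\circ(\Pi\Delta\Pi)$. So $\Pi(\mathbb E\hat A_\gamma)\Pi$ is within $10\eta t+C\sigma$ of $\bar P\circ e^{\delta Z}/n$. For every $P'\in\mathcal P$, it follows that
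$$
\|\Pi(\mathbb E\hat A_\gamma)\Pi-P'/n\|_F\ge\kappa\|\delta\|-10\eta t-C\sigma\ge\kappa\|\delta\|/2,
$$
provided $\eta\le\kappa/(40C_0)$.

In both cases, Lemma 1 or Chebyshev's inequality, followed by the median bound, gives
$$
\Pr\big(\mathcal T(\gamma)<c\|\delta\|\big)\le C(\sigma/\|\delta\|)^{2p+1}.
$$
The sum of these probabilities over the lattice points with $\|\delta\|\ge T\sigma$ is at most $C/T$.

At $\gamma_*$, all the corresponding population quantities are at most $C\sigma$, by (3) and the choice $P'=P$. Thus $\mathcal T(\gamma_*)<cT\sigma$ except with probability $C/T$. On these events the minimizer is within $T\sigma$ of $\gamma^0$. The term $e^{-n}$ is absorbed into $C/T$, because the claim is trivial for $T>2\sqrt m$ and $\sqrt m\le n$.

Finally, $\Pi P'\Pi$ has boundedly many parameters, so the distance in the algorithm can be found on a grid of size $m^C$. The other steps are matrix computations and convex programs. ∎

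### A.4 Proof of Theorem 3

*Step 1: the pilot estimates.* Split copy 1 in half. Theorem 2 applied to one half gives $\tilde\gamma-\gamma^0=O_p(\sigma)$. From the other half, compute $n\hat X_{\tilde\gamma}$, symmetrize it, and clip its entries to $[\xi^{-3},1]$. By (A.3), the result $\tilde P$ satisfies $\|\tilde P-P\|_F=o_p(n)$.

After each row of $P$ is divided by its mean, the rows take $K$ values, separated by $c\sqrt n$. Apply approximate $K$-means to the rows of $\tilde P$, normalized in the same way. The number of misclassified rows is at most a constant times the squared Frobenius error divided by the squared separation, provided this is smaller than every community (Lei and Rinaldo, 2015, Lemma 5.3). After relabeling, the resulting $\tilde c$ therefore has $o_p(n)$ errors.

Let $\nu_a$ be the law of $\tilde c_j$ when $j$ is drawn with probability proportional to $\theta_jB_{ac_j}$. With probability tending to one, these laws have entries at least $c$ and are separated by $c$. Let $\tilde\nu_a$ be the average, over $\{i:\tilde c_i=a\}$, of the rows of $\tilde PV$ normalized to sum to one. Then $\tilde\nu_a-\nu_a=o_p(1)$.

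We next control the residuals, one coordinate at a time. Center the coefficients $a_i$ within each community. For large $n$,
$$
\sum_{i\ne j}(a_i+a_j+b_{c_ic_j})^2\ge c\Big(n\sum_ia_i^2+n^2\max_{k,l}b_{kl}^2\Big).
$$
The least squares fit therefore has bounded $b$ and bounded $n^{-1}\sum_ia_i^2$. The normal equation for node $i$ then bounds $a_i$. The same argument applies to the pilot fit, so $z^*$ and $\hat z$ are uniformly bounded.

Normalize the true weights by $\rho_n$. On bounded coefficients, the true and pilot criteria differ uniformly by $o_p(n^2)$. The pilot coefficients thus minimize the true criterion up to $o_p(n^2)$, and Pythagoras' theorem gives $\|\hat z-z^*\|_F=o_p(n)$.

*Step 2: the law of the estimated labels.* Condition on copy 1 and on the out-degrees in the thinned copy 2. Means and variances below are conditional. These out-degrees had expectations at least $c\varphi_n\gg\ell$, so all but $o_p(n)$ nodes are retained.

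For retained $i$, the $\ell$ endpoint labels are i.i.d. Their law equals $\nu_{c_i}$ up to entrywise factors $1+O_p(\sigma)$, uniformly in $i$. These factors account for the error in $\tilde\gamma$ and for the missing term $j=i$.

Let $\Omega_{ak}$ be the probability that the classifier outputs $k$ when the law is exactly $\nu_a$. Hoeffding's inequality gives $\Omega_{ak}\le Ce^{-c\ell}$ for $k\ne a$. The likelihood ratio of the $\ell$ draws is $1+O_p(\ell\sigma)$, since $\ell\sigma\to0$. Hence, uniformly in $i$ and $k$,
$$
\Pr(\hat c_i=k)=\Omega_{c_ik}+O_p(\sigma\ell e^{-c\ell})=\Omega_{c_ik}+o_p(\sigma).
$$
The case $k=c_i$ follows from the others by taking complements.

Put $h_a=n^{-1}\sum_j\theta_jB_{ac_j}$. The variable $d_i$ has mean $\theta_ih_{c_i}+O_p(\sigma)$ and variance $O(1/\varphi_n)$, and it is independent of $\hat c_i$. Let $U^*$ have rows $u_i^*=\theta_ih_{c_i}\Omega_{c_i\cdot}$. Since $\Omega\to I$, on the retained nodes we have exactly $P=U^*B^*U^{*\top}$ for a bounded symmetric $B^*$.

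The errors $E_i=d_i\mathbf e_{\hat c_i}-u_i^*$ are independent. Because $e^{-c\ell}=o(1/\varphi_n)$, they satisfy, uniformly in $i$,
$$
\mathbb EE_i=O_p(\sigma)\,u_i^*+o_p(\sigma),\qquad\mathbb E\|E_i-\mathbb EE_i\|^2=O_p(1/\varphi_n), \tag{A.4}
$$
where the first $O_p(\sigma)$ is a scalar. It follows that $V^\top\hat U/n=V^\top U^*/n+O_p(\sigma)$, and $V^\top U^*/n$ has bounded inverse. Similarly,
$$
n^{-2}V^\top(A^{(3)}\circ e^{-\tilde\gamma Z}/\rho')V=n^{-2}V^\top PV+O_p(\sigma).
$$
Therefore $\hat B-B^*=O_p(\sigma)$.

*Step 3: the error in $\hat P$ is negligible.* Fix a coordinate. Put $w_{ij}=\hat z_{ij}e^{z_{ij}^\top\tilde\gamma}$ for retained $i\ne j$, and $w_{ij}=0$ otherwise. Put $w^*_{ij}=z^*_{ij}e^{z_{ij}^\top\gamma^0}$ for $i\ne j$, and $w^*_{ii}=0$. Both matrices are bounded, and $\|w-w^*\|_F=o_p(n)$. The normal equations state that
$$
\sum_jw^*_{ij}P_{ij}=0\ \ \text{for all }i,\qquad\sum_{c_i=k,\ c_j=l}w^*_{ij}\theta_i\theta_j=0\ \ \text{for all }k,l. \tag{A.5}
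$$
With the bounded vectors $g_i=n^{-1}\sum_jw_{ij}B^*u_j^*$, we have
$$
\frac{\langle w,\hat P-P\rangle}{n^2}
=\Big\langle\frac{\hat U^\top w\hat U}{n^2},\hat B-B^*\Big\rangle+\frac2n\sum_iE_i^\top g_i+\frac1{n^2}\sum_{i\ne j}w_{ij}E_i^\top B^*E_j .
$$

In root mean square, the rows of $\hat U$ are within $o_p(1)$ of $\theta_ih_{c_i}\mathbf e_{c_i}$. The second part of (A.5) gives $\hat U^\top w\hat U/n^2=o_p(1)$, so the first term is $o_p(\sigma)$.

By the first part of (A.5), the numbers $u_i^{*\top}g_i=n^{-1}\sum_jw_{ij}P_{ij}$ are $o_p(1)$ in root mean square. So are the coordinates $g_{i,c_i}$, because $\Omega\to I$. By (A.4), the second term has mean $o_p(\sigma)$. Its variance is at most
$$
Cn^{-2}\sum_i\big(g_{i,c_i}^2/\varphi_n+e^{-c\ell}\big)=o_p(\sigma^2).
$$

In the third term, split each $E_i$ into its mean and its centered part. By independence and (A.4), each resulting sum is $O_p(\sigma^2)$. Thus $\langle w,\hat P-P\rangle/n^2=o_p(\sigma)$.

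*Step 4: expansion.* Put $H=2\mathcal I/m$, so that $\hat H=H+o_p(1)$. By Step 3, we may replace $\hat P$ by $P$ in the update. Taylor expansion and the identity $\sum\lambda_{ij}z^*_{ij}z_{ij}^\top=\sum\lambda_{ij}z^*_{ij}z_{ij}^{*\top}$ give
$$
n^{-2}\sum\hat z_{ij}P_{ij}\big(e^{z_{ij}^\top\gamma^0}-e^{z_{ij}^\top\tilde\gamma}\big)=-H(\tilde\gamma-\gamma^0)+o_p(\sigma).
$$
Copy 4 is independent of $\hat z$ and of the retained set. In the centered sum, replacing $\hat z$ by $z^*$ and restoring the omitted nodes therefore adds a centered term of variance $o_p(\sigma^2)$. The output of one rotation is thus
$$
\gamma^0+H^{-1}n^{-2}\sum_{i\ne j}z^*_{ij}\big(A^{(4)}_{ij}-\lambda_{ij}/8\big)/\rho'+o_p(\sigma).
$$
Averaging the four rotations gives the stated expansion. The $z^*_{ij}$ are bounded and $\mathcal I\succeq\kappa mI_p$, so the cumulants of order $k\ge3$ of the standardized Poisson sum are $O(m^{1-k/2})$. This proves asymptotic normality. The last assertion follows from $\hat H=H+o_p(1)$. ∎
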